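\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mintb}{\textbf{MINTB}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\SC}{\mathrm{SC}}

\title{When the Atomic Minimum Tollbooth Problem Has a Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atomic minimum tollbooth problem asks for non-negative, constant tolls on as few edges as possible that make some social optimum of a network congestion game a pure Nash equilibrium. This work studies when such tolls exist at all, for undirected networks, non-decreasing costs and players with individual terminals. On a minor-closed class of networks, they always exist if and only if the class contains neither of the two graphs obtained by adding an edge to $K_{2,3}$. They also exist on every plane network with all terminals on one face, and whenever the network together with its terminal pairs has no $K_5$ minor. Two faces, or a $K_5$, already allow failure.

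In particular, tolls may fail to exist on a series-parallel network with five nodes. There, with $n$ players, the best equilibrium under the best tolls can cost $\Omega(n)$ times the optimum, which is the largest possible order. On series-parallel networks with individual terminals, it is \np-hard to distinguish games that need no tollbooth from games for which no number of tollbooths suffices.
\end{abstract}

\section{Introduction}

Every congestion game has a pure Nash equilibrium, as shown by Rosenthal \cite{rosenthal}, but even the best one may be far from optimal. Tolls are the classical remedy. For non-atomic players they are available on every network (\cite{beckmann,fleischer}), so one may go on to ask how few edges have to be tolled. This is the minimum tollbooth problem of Hearn and Ramana \cite{hearn}. Basu, Lianeas, and Nikolova \cite{basu} prove that it is \np-hard for one commodity, and solve this case on series-parallel networks.

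Nickerl \cite{nickerl} transfers the problem to atomic games with unsplittable flows, in which the network is undirected and each player has an individual source and sink. He shows \np-hardness, and \textbf{W[2]}-hardness in the number of tollbooths. He also describes an algorithm for turning a given state on a series-parallel network into an equilibrium. The corresponding theorem is worded without a condition on the terminals, while its recurrences let all players travel between the two poles of the network. Any extension of this positive result depends on a prior question: for which games are there suitable tolls, on any number of edges?

Fotakis and Spirakis \cite{fs} obtain such tolls for symmetric games, and Fotakis, Karakostas, and Kolliopoulos \cite{fkk} for games with a common source. Harks and Schwarz \cite{harks} relate the enforceability of load vectors to a vanishing duality gap, and derive existence results from integrality properties of the strategy spaces. Integrality is quickly lost with several commodities: on a cycle of four unit-capacity edges, two crossing pairs can be routed fractionally but not integrally. The negative results of Caragiannis, Kaklamanis, and Kanellopoulos \cite{ckk} concern the stronger goal of making \emph{every} equilibrium optimal. We know of no earlier classification of the networks on which the weaker goal is attainable.

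A related line of research asks when given paths are shortest paths for some positive edge lengths (Bodwin \cite{bodwin}, Cizma and Linial \cite{cizma}). Cizma and Linial prove this on outerplanar graphs for systems that have one path for each pair of nodes and are closed under subpaths. Social optima need not have that form. Their counterexamples add up shortest-path inequalities until some length is forced to vanish, and ours use the same pattern. The parity obstruction on $K_{2,3}$ from which we start is classical in multiflow theory, see \cite[Part VII]{schrijver}.

\paragraph{Contribution:} We work in the model of \cite{nickerl}. Let $G_1$ and $G_2$ be the two simple graphs that arise from $K_{2,3}$ by adding one edge. We show that tolls always exist on a minor-closed class of networks exactly if it excludes both. Up to parallel edges, the blocks of these networks are outerplanar graphs, subdivisions of $K_{2,3}$, and $K_4$. We also find the exact boundary for three other kinds of restriction: on the network together with its terminal pairs, on the pattern of the pairs, and on the number of faces that carry terminals (Theorem~\ref{th:boundary}). Beyond each boundary, the loss under the best tolls jumps from none to a factor $\Theta(n)$. The positive results rest on integrality theorems of Okamura \cite{okamura}, Seymour \cite{seymour} and Karzanov \cite{karzanov}. These need a parity condition, which the loads of a state satisfy automatically.

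Since $G_1$ is series-parallel, the positive statement of \cite{nickerl} cannot extend to individual terminals, even if we may choose which social optimum to implement. For series-parallel networks with individual terminals, we further show that the problem is \np-hard for every fixed number of tollbooths, including zero, and that deciding whether it has any solution is \np-hard (Theorem~\ref{th:hard}). This strengthens the \textbf{W[2]}-hardness of \cite{nickerl}. Hardness of merely finding a social optimum on such networks already follows from Nishizeki, Vygen, and Zhou \cite{nvz}. None of our proofs uses a result of \cite{nickerl}.

\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$. Networks are connected, undirected and loopless, and may have parallel edges. Paths are simple and are identified with their edge sets. For $\lambda\in\mathbb R_{\ge0}^E$, let $\lambda(P)=\sum_{e\in P}\lambda_e$, and let $d_\lambda$ be the shortest-path distance. For $F\subseteq E$ with incidence vector $\chi_F$, we abbreviate $d_{\chi_F}$ to $d_F$. A \emph{cut} is the set of edges with exactly one end in some node set.

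\begin{definition}
A \emph{game} $\Gamma$ consists of a network $G=(V,E)$, non-negative, non-decreasing cost functions $c_e$, and $n$ players with \emph{terminals} $s_i\ne t_i$. A \emph{state} $S$ assigns an $s_i$-$t_i$ path $S_i$ to each player $i$. The \emph{load} $n_e(S)$ counts the paths containing $e$. Player $i$ pays $\sum_{e\in S_i}c_e(n_e(S))$, and the sum of these payments is the \emph{social cost} $\SC(S)$. Its minimizers are the \emph{social optima}. The \emph{demand graph} $H$ is the simple graph formed by the pairs $s_it_i$, and $G+H$ arises by adding its edges to $G$.
\end{definition}

\begin{definition}
Tolls $\theta\in\mathbb R_{\ge0}^E$ \emph{implement} $S$ if, under the costs $c_e+\theta_e$, no player pays less after changing paths unilaterally. The \emph{minimum tollbooth problem} (\mintb) seeks tolls of smallest support that implement some social optimum. The game is \emph{feasible} if some social optimum is implementable. If the optimal social cost is positive, we put
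\[
\rho(\Gamma)=\frac{\min\{\SC(S): S\text{ is implementable}\}}{\min_S\SC(S)}.
\]
Tolls are not part of the social cost.
\end{definition}

Rosenthal's potential $\Phi(S)=\sum_e\sum_{\ell=1}^{n_e(S)}c_e(\ell)$ satisfies $\Phi\le\SC\le n\Phi$, and its minimizers are equilibria without tolls. Hence $\rho(\Gamma)\le n$.

\begin{definition}
A state $S$ is \emph{minimal} if no state $S'$ has $n_e(S')\le n_e(S)$ for all $e$, with strict inequality for some $e$.
\end{definition}

The social cost is non-decreasing in the loads, so every game has a minimal social optimum.

\section{Atomic \mintb{} Can Be Infeasible}
\label{sec:neg}

All our counterexamples contain one expensive edge $g$. The players could avoid it if they were allowed to split their flow in half, but being unsplittable they cannot. We first isolate the required properties.

\begin{definition}
A \emph{frame} consists of a simple network $G$, an edge $g$, terminal pairs $s_jt_j$ for $j\in[k]$, and for each pair two $s_j$-$t_j$ paths $Q_j,Q_j'$ that avoid $g$. With $E_0=E\setminus\{g\}$, we require:
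\begin{enumerate}
\item[I)] Each $e\in E_0$ lies on exactly $2u_e$ of these $2k$ paths, where $u_e$ is a positive integer.
\item[II)] $|Q_j|=|Q_j'|$, and every $s_j$-$t_j$ path has at least that many edges in $E_0$.
\item[III)] There is an \emph{exact routing}, that is, a choice of one path per pair that uses each $e\in E_0$ exactly $u_e$ times.
\end{enumerate}
The frame is \emph{blocked} if every exact routing uses $g$.
\end{definition}

Let $K_{2,3}$ have the sides $\{a,b\}$ and $\{x,y,z\}$. Put $G_1=K_{2,3}+ab$ and $G_2=K_{2,3}+xy$, see Fig.~\ref{fig}. The graph $G_1$ is series-parallel with poles $a,b$, and $G_2$ is $K_4$ with one subdivided edge. Let $G_3$ be $G_2$ with a further node $w$ adjacent to $x$ and $y$. The following table defines a frame with $u_e=1$ on each graph. Paths are written as node sequences, and properties I)--III) can be read off directly.

\begin{center}
\begin{tabular}{c|c|c|c|c}
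 & $g$ & pairs & $(Q_j,Q_j')$ & exact routing\\\hline
$G_1$ & $ab$ & $xy,\ yz,\ zx$ & $(xay,xby),\ (yaz,ybz),\ (zax,zbx)$ & $xay,\ ybz,\ zabx$\\
$G_2$ & $xy$ & $zx,\ zy,\ ab$ & $(zax,zbx),\ (zay,zby),\ (axb,ayb)$ & $zax,\ zby,\ ayxb$\\
$G_3$ & $xy$ & $zw,\ zw,\ ab$ & $(zaxw,zbxw),\ (zayw,zbyw),\ (axb,ayb)$ & $zaxw,\ zbyw,\ ayxb$
\end{tabular}
\end{center}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=6mm},
 p1/.style={ultra thick,blue,dashed},
 p2/.style={ultra thick,green!50!black,dotted},
 p3/.style={ultra thick,red}]
\node[v] (a) at (0,0){$a$}; \node[v] (b) at (4,0){$b$};
\node[v] (x) at (2,1.6){$x$}; \node[v] (y) at (2,0.7){$y$};
\node[v] (z) at (2,-1){$z$};
\draw[p1] (x)--(a)--(y); \draw[p2] (y)--(b)--(z);
\draw[p3] (z)--(a)--node[below,black]{$g$}(b)--(x);
\node[v] (A) at (7,0){$a$}; \node[v] (B) at (11,0){$b$};
\node[v] (X) at (9,1.6){$x$}; \node[v] (Y) at (9,0.1){$y$};
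\node[v] (Z) at (9,-1){$z$};
\draw[p1] (Z)--(A)--(X); \draw[p2] (Z)--(B)--(Y);
\draw[p3] (A)--(Y)--node[right,black]{$g$}(X)--(B);
\end{tikzpicture}
\caption{The graphs $G_1$ (left) and $G_2$ (right) with their exact routings.}
\label{fig}
\end{figure}

In any family of paths, the total load at a node has the parity of the number of paths ending there. Take the node $a$ in $G_1$, and the node $x$ in $G_2$ and $G_3$. Its degree in $E_0$ is $3$, $2$ and $3$, respectively, while $0$, $1$ and $0$ pairs end there. So all three frames are blocked.

\paragraph{Copying the pairs:} Fix one of the three frames and an odd number $M$. The game $\Gamma_M$ has $M$ players for each pair, so $n=3M$. The edge $g$ has a constant cost $\beta>0$, and each $e\in E_0$ has the cost $c_e(\ell)=\max\{0,\ell-M\}$.

Call a state \emph{within capacity} if no edge of $E_0$ has load above $M$. Every other state has social cost at least $M+1$. By I) and II), the total load on $E_0$ is always at least $M|E_0|$. Thus a state within capacity has load exactly $M$ on all of $E_0$. Since $M$ is odd, the parity argument shows that it uses $g$. Such a state exists: for each pair, send $(M-1)/2$ players along each of $Q_j,Q_j'$, and the last one along the exact routing. Hence the optimal social cost is positive and at most $\beta$.

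We claim that for a suitable $\beta$, independent of $M$, no state within capacity is implementable. Let $S$ be such a state, and let $\mathcal P$ be the set of paths occurring in it. Consider the polyhedron
\[
\Lambda(\mathcal P)=\{\lambda\in\mathbb R^E_{\ge0}:\ \lambda(P)\le\lambda(Q)+|E|\text{ for all }P\in\mathcal P\text{ and all paths }Q\text{ with the same ends}\}.
\]
Suppose $\theta$ implements $S$, and put $\lambda=\theta+\beta\chi_{\{g\}}$. A player on $P$ pays $\lambda(P)$ and would pay at most $\lambda(Q)+|E|$ on $Q$. So $\lambda\in\Lambda(\mathcal P)$ and $\lambda_g\ge\beta$.

Now let $\mu$ be in the recession cone of $\Lambda(\mathcal P)$. Then $\mu\ge0$ and every $S_i$ is a $\mu$-shortest path, so
\[
n_g(S)\,\mu_g+M\mu(E_0)=\sum_i\mu(S_i)\le\frac M2\sum_j\bigl(\mu(Q_j)+\mu(Q_j')\bigr)=M\mu(E_0).
\]
This forces $\mu_g=0$. Therefore $\lambda_g$ is bounded on $\Lambda(\mathcal P)$. The polyhedron depends only on $\mathcal P$, and the fixed graph has finitely many sets of paths. Any $\beta$ above the finitely many resulting bounds proves the claim. It follows that $\rho(\Gamma_M)\ge(M+1)/\beta$.

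\begin{theorem}\label{th:gap}
On each of $G_1,G_2,G_3$, with the terminal pairs from the table, there are games with convex costs and arbitrarily many players $n$ such that $\rho=\Omega(n)$. For large $n$ these games are infeasible.
\end{theorem}

\paragraph{Local players:} A second way to turn a frame into a game gives explicit constants and works for all frames. There is one \emph{main player} per pair. For each $e\in E_0$ there are $N$ \emph{local players}, whose terminals are the ends of $e$; for such a player $i$ we put $Q_i=Q_i'=\{e\}$. A state is now \emph{within capacity} if $n_e(S)\le N+u_e$ for all $e\in E_0$.

\begin{lemma}\label{lem:local}
Let $g$ have constant cost $\beta$, let $c_e(N+u_e+1)-c_e(N+u_e)\le\delta$ for all $e\in E_0$, and let $S$ be within capacity.
\begin{enumerate}
\item[a)] Each $e\in E_0$ has load $N+u_e$, and each $S_i$ has exactly $|Q_i|$ edges in $E_0$. A local player who avoids $g$ uses his own edge. If the frame is blocked, then $n_g(S)\ge1$.
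\item[b)] If $S$ is implementable, then $\beta\, n_g(S)\le\delta\sum_i\kappa_i$, where $\kappa_i=\frac12\bigl(|Q_i\setminus S_i|+|Q_i'\setminus S_i|\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Each $S_i$ has at least $|Q_i|$ edges in $E_0$, by II) for main players and because $G$ is simple for local players. By I), $\sum_i|Q_i|=\sum_{e\in E_0}(N+u_e)$, so equality holds throughout. In particular, a local player who avoids $g$ uses a single edge. If nobody uses $g$, the main players therefore form an exact routing that avoids $g$.

b) Let $\theta$ implement $S$. Put $\lambda_e=c_e(N+u_e)+\theta_e$ on $E_0$ and $\lambda_g=\beta+\theta_g$. For $Q\in\{Q_i,Q_i'\}$, the equilibrium condition gives $\lambda(S_i)\le\lambda(Q)+\delta|Q\setminus S_i|$. Average the two inequalities and sum over all players. For $e\in E_0$, the term $\lambda_e$ has the coefficient $N+u_e$ on both sides. What remains is $n_g(S)\lambda_g\le\delta\sum_i\kappa_i$.
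\end{proof}

We apply this to $G_1$ or $G_2$ with $N=6$, $\beta=6800$ and $c_e(\ell)=\ell^4$ on $E_0$. Then $\delta=8^4-7^4=1695$. A state within capacity costs $6\cdot7^5+\beta n_g(S)$ with $n_g(S)\ge1$, and $n_g(S)=1$ is attained. In any other state, the six loads on $E_0$ sum to at least $42$ and one of them is at least $8$. By convexity, such a state costs at least $4\cdot7^5+8^5+6^5=6\cdot7^5+6930$. So every social optimum is within capacity and has exactly one player on $g$.

In such a state, a main player who avoids $g$ uses two edges, and hence one of $Q_i,Q_i'$. (In $G_2$ the path $azb$ is not used, since the $14$ players with terminal $z$ fill both edges at $z$.) Thus $\kappa_i=1$ for main players and $\kappa_i=0$ for local players who avoid $g$. The player on $g$ has $\kappa_i\le2$ if he is a main player, and $\kappa_i\le1$ otherwise. Implementability would require $\beta\le4\delta=6780$, which is false.

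\begin{theorem}\label{th:quartic}
On each of $G_1$ and $G_2$ there is an infeasible game with $39$ players, in which one edge has constant cost and all others have cost $\ell^4$.
\end{theorem}

\section{Deciding Feasibility is Hard}

We reduce from \textbf{2-in-4 SAT}. The input is a list of $m$ clauses, each consisting of four unnegated variables. The question is whether some assignment makes exactly two variables of each clause true. The relation behind these clauses contains no constant tuple, and the tuples $1100,1010,0110$ show that it is not closed under conjunction, disjunction, majority or ternary sum. So the problem is \np-complete by Schaefer's dichotomy \cite{schaefer}.

We may assume that the four variables of a clause are distinct. Indeed, two clauses $\{v,w_1,w_2,w_3\}$ and $\{v',w_1,w_2,w_3\}$ with new variables $w_1,w_2,w_3$ express $v=v'$. By listing each clause twice, we may also assume that every variable occurs at least twice.

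\paragraph{The frame:} Start with the edge $g=a_0b_0$. For each clause $j\in[m]$, add nodes $a_j,b_j$ and the edges $a_0a_j$ and $b_0b_j$. For each of the four occurrences $o$ of a variable in clause $j$, add two nodes $p_o,q_o$, both adjacent to $a_j$ and to $b_j$. The graph is series-parallel with poles $a_0,b_0$, and $|E_0|=18m$.

Each occurrence $o$ gives a \emph{short pair} $p_oq_o$. A variable with occurrences $o_1,\dots,o_r$ gives the \emph{long pairs} $q_{o_1}p_{o_2},\dots,q_{o_r}p_{o_1}$, each of which joins two different clauses. There are $4m$ pairs of each kind. For a short pair in clause $j$, the path $Q$ has the inner node $a_j$. For a long pair between clauses $j$ and $j'$, it has the inner nodes $a_j,a_0,a_{j'}$. The path $Q'$ uses the corresponding $b$-nodes.

Each of the nodes $p_o,q_o$ belongs to one short and one long pair. So I) holds with $u_e=4$ on the edges $a_0a_j,b_0b_j$ and $u_e=1$ elsewhere. Property II) is clear for short pairs. A path for a long pair needs an edge at each terminal, an edge leaving the first clause and an edge entering the second, so II) holds here too.

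For III), mark two occurrences of each clause with $a$ and the other two with $b$. A long pair connects each of its terminals to $a_0$ or $b_0$, along the side given by the mark of that terminal's occurrence. It uses $g$ if the two marks differ. A short pair takes the side opposite to its mark. This routing is exact and uses $g$ at most $4m$ times.

If the formula is satisfiable, we mark the occurrences of true variables with $a$, and the routing avoids $g$. Conversely, consider an exact routing that avoids $g$. By I) and II), each of its paths has the least possible number of edges, so it is $Q$ or $Q'$. The short and the long pair at a terminal take different sides. Hence the two long pairs at an occurrence take the same side, and so do all long pairs of a variable. Set the variable to true if this is the $a$-side. The load $4$ of $a_0a_j$ is then twice the number of true variables in clause $j$. Thus the frame is blocked if and only if the formula is unsatisfiable.

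\paragraph{The game:} Fix $\varepsilon\in(0,1)$. Use $N=(2704m^3)^{\lceil1/\varepsilon\rceil}$ local players per edge of $E_0$, the costs $c_e(\ell)=\max\{0,\ell-N-u_e\}$ on $E_0$, and $\beta=24m+2$. There are $n=18mN+8m\le26mN$ players, so the game has polynomial size.

If the formula is satisfiable, there is a state in which nobody pays anything. It is a social optimum and an equilibrium without tolls.

Otherwise the frame is blocked, and the optimal social cost is positive and at most $4m\beta\le104m^2$. Consider a state $S$ within capacity. In Lemma~\ref{lem:local} we have $\delta=1$. The main players contribute at most $2\cdot4m+4\cdot4m=24m$ to $\sum_i\kappa_i$, and the local players at most $n_g(S)$. As $n_g(S)\ge1$, we get $\beta n_g(S)>24m+n_g(S)$, so $S$ is not implementable. Every implementable state therefore exceeds a capacity and costs more than $N$. This gives
\[
\rho>\frac{N}{104m^2}\ge26m\,N^{1-\varepsilon}\ge n^{1-\varepsilon}.
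\]

\begin{theorem}\label{th:hard}
Let $\varepsilon\in(0,1)$. For games on series-parallel networks with individual terminals and convex costs, it is \np-hard to distinguish between the following cases:
\begin{enumerate}
\item[i)] some social optimum is a pure Nash equilibrium without tolls;
\item[ii)] the game is infeasible, and $\rho>n^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For these games and every fixed $k\ge0$, deciding whether at most $k$ tollbooths suffice is \np-hard. Unless $\mathbf P=\np$, no algorithm decides this in time $|\Gamma|^{f(k)}$ for any function $f$.
\end{corollary}

\section{Implementing a Minimal State}
\label{sec:pos}

This section gives conditions under which every minimal state is implementable, whatever the cost functions are. For non-atomic players, the analogous statement holds on all networks by linear programming duality \cite{fleischer}.

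\begin{definition}
A state $S$ is \emph{geodesic} if there are strictly positive lengths $\lambda$ for which every $S_i$ is a shortest path.
\end{definition}

A geodesic state is implementable, by the idea behind the cost-balancing tolls of \cite{fs}. Put $l_e=c_e(\max\{1,n_e(S)\})$, scale $\lambda$ until $\lambda\ge l$, and set $\theta=\lambda-l$. Then player $i$ pays $\lambda(S_i)$, and would pay at least $\lambda(Q)$ on any other path $Q$.

\begin{definition}
An \emph{instance} $(u,D)$ on $G$ consists of capacities $u\in\mathbb Z_{\ge0}^E$ and a multiset $D$ of node pairs. It is \emph{routable} if each pair can be joined by a path so that every $e$ is used at most $u_e$ times. It is \emph{fractionally routable} if this is possible with unit flows in place of paths. It is \emph{even} if, at each node, the total incident capacity plus the number of pairs ending there is even.
\end{definition}

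The \emph{cut condition} requires the capacity of each cut to be at least the number of pairs it separates. We use four published results. The first three are often stated for edge-disjoint paths, which corresponds to replacing $e$ by $u_e$ parallel copies.

\begin{enumerate}
\item[(F1)] (Okamura \cite{okamura}, extending Okamura and Seymour \cite{os}.) Fix two faces of a plane graph, and let each pair have both nodes on the boundary of one of them. If the instance is even and satisfies the cut condition, it is routable.
\item[(F2)] (Seymour \cite{seymour}.) If $G+D$ has no $K_5$ minor, and the instance is even and satisfies the cut condition, it is routable.
\item[(F3)] (Karzanov \cite{karzanov}.) Fix three faces of a plane graph, and let each pair have both nodes on the boundary of one of them. If the instance is even and fractionally routable, it is routable.
\item[(F4)] (Duality, see \cite[Chapter 70]{schrijver}.) An instance is fractionally routable if and only if $\sum_eu_e\lambda_e\ge\sum_{st\in D}d_\lambda(s,t)$ for all $\lambda\ge0$.
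\end{enumerate}

We need a condition between the cut condition and that of (F4), namely
\begin{equation}\label{eq:M}
u(F)\ \ge\ \sum_{st\in D}d_F(s,t)\qquad\text{for every cut }F.
\end{equation}
It implies the cut condition, since $d_F(s,t)\ge1$ whenever $F$ separates $s$ from $t$.

Let $S$ be a state. Its loads, together with the terminal pairs of all players, form an even instance. For an edge $e$ with $n_e(S)\ge1$, lower the capacity of $e$ by one and add the ends of $e$ as a new pair. We call the result $I_e$. It is again even.

\begin{lemma}\label{lem:parity}
Let $S$ be minimal, and suppose that for each of the instances $I_e$, condition \eqref{eq:M} implies routability. Then $S$ is geodesic.
\end{lemma}

\begin{proof}
A routing of $I_e$, without the path of the new pair, would contradict minimality. So $I_e$ violates \eqref{eq:M} for some cut $F=F_e$. Put
\[
\sigma=\sum_{i\in[n]}\bigl(|S_i\cap F|-d_F(s_i,t_i)\bigr).
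\]
Every summand is non-negative. It is also even, since all paths between two given nodes cross a cut with the same parity. The ends of $e$ have $d_F$-distance at most $\chi_F(e)$, so the violated inequality gives $\sigma<2\chi_F(e)$. Hence $e\in F_e$ and $\sigma=0$. The latter says that all $S_i$ are shortest paths for $\chi_{F_e}$.

They are also shortest paths for $\chi_U$, where $U$ is the set of unused edges. So they are shortest paths for the sum $\chi_U+\sum_{e\notin U}\chi_{F_e}$, which is strictly positive.
\end{proof}

\paragraph{Terminals on one face:} Let $G$ be plane, with all terminals on one face. The new pair of $I_e$ lies on a face incident with $e$. So (F1) applies to $I_e$, and every minimal state is geodesic.

\paragraph{No $K_5$ minor:} Let $G+H$ have no $K_5$ minor. The new pair of $I_e$ is parallel to $e$ and cannot create one. So (F2) applies to $I_e$, with the same conclusion.

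\paragraph{A common terminal:} This case is known \cite{fs,fkk}, and we include the argument for undirected networks. Direct all paths of a minimal state away from the common terminal, with one arc for each use of an edge. A directed cycle, possibly of length two, could be deleted, and decomposing the remaining integral flow would give a state with smaller loads. So the nodes have a topological numbering $\pi$. Every $S_i$ is a shortest path for the lengths $\lambda_{vw}=|\pi(v)-\pi(w)|$.

\paragraph{Theta graphs:} A \emph{theta graph} is a subdivision of $K_{2,3}$. It consists of three internally disjoint $a$-$b$ paths $B_1,B_2,B_3$, its \emph{branches}. Here the cut condition is too weak, and we need all of \eqref{eq:M}.

\begin{lemma}\label{lem:theta}
On a theta graph, every even instance that satisfies \eqref{eq:M} is routable.
\end{lemma}

\begin{proof}
The graph has three faces, and any two nodes share one. By (F3), it suffices to verify the inequality of (F4). By continuity and scaling, we may assume that $\lambda$ is integral and gives every cycle even length. We show that for such a $\lambda\ne0$ one of the following holds.
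\begin{enumerate}
\item[(A)] For some edge $f$, the vector $\lambda'=\lambda-2\chi_{\{f\}}$ is non-negative and $d_\lambda=d_{\lambda'}$.
\item[(B)] For some non-empty cut $F$, the vector $\lambda'=\lambda-\chi_F$ is non-negative and $d_\lambda\le d_{\lambda'}+d_F$.
\end{enumerate}
In both cases $\lambda'$ again gives every cycle even length. The inequality of (F4) then follows from \eqref{eq:M} by induction on $\lambda(E)$.

Let $L_i=\lambda(B_i)$, with $L_1\ge L_2\ge L_3$. These numbers have equal parity. The \emph{position} of a node on a branch is the length of the part of the branch from $a$ to that node.

\emph{Case 1: $L_1>L_3$.} The integer $h=(L_1+L_3)/2$ satisfies $1\le h<L_1$. Let $f$ be the first edge of $B_1$ with positive length, and $f'$ the edge of $B_1$ along which the position first exceeds $h$. Let $W$ be the subpath from $f$ to $f'$, both included, and $\overline W$ the rest of the cycle $B_1\cup B_3$. Then $\lambda(W)\ge h+1$, and so $\lambda(\overline W)\le\lambda(W)-2$. If $f=f'$, this gives (A).

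Otherwise, $F=\{f,f'\}$ is the cut around the set $X$ of inner nodes of $W$. Put $\lambda'=\lambda-\chi_F$, and let $P$ be a $\lambda'$-shortest $s$-$t$ path. There are three possibilities.
\begin{itemize}
\item If $|P\cap F|\le1$, then $|P\cap F|=d_F(s,t)$ by parity. So $\lambda(P)=d_{\lambda'}(s,t)+d_F(s,t)$.
\item If $F\subseteq P$ and $s,t\notin X$, then $W\subseteq P$. Replacing $W$ by $\overline W$ gives a walk of $\lambda$-length at most $\lambda(P)-2=d_{\lambda'}(s,t)$.
\item If $F\subseteq P$ and $s,t\in X$, let $R$ be the part of $W$ between $s$ and $t$. Positions in $X$ lie in $[1,h]$, so $\lambda(R)\le h-1$. The cycle $P\cup R$ contains $B_1$ and has length at least $2h$. Hence $d_{\lambda'}(s,t)=\lambda(P)-2\ge h-1\ge\lambda(R)$.
\end{itemize}
Thus (B) holds.

\emph{Case 2: all branches have the same length $L\ge1$.} With $p$ denoting the position,
\begin{equation}\label{eq:dist}
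d_\lambda(s,t)=\begin{cases}|p(s)-p(t)|&\text{if $s,t$ lie on a common branch,}\\ L-|p(s)+p(t)-L|&\text{otherwise.}\end{cases}
\end{equation}
Let $f_i$ and $f_i'$ be the first and the last edge of positive length on $B_i$. If these are six distinct edges, let $F$ consist of them, and put $r=2$. Otherwise we may assume $f_1=f_1'$, and we put $F=\{f_1,f_2,f_3'\}$ and $r=1$. Each branch has exactly $r$ edges in $F$. So $F$ meets each cycle an even number of times and is a cut.

Formula \eqref{eq:dist} also applies to $\chi_F$ and to $\lambda'=\lambda-\chi_F$, whose branch lengths are $r$ and $L-r$. Denote their positions by $q$ and $p'$, so that $p=q+p'$. We show $d_\lambda=d_F+d_{\lambda'}$. On a common branch this holds because $q$ and $p'$ are both non-decreasing.

Let $s,t$ be inner nodes of different branches. If $q(s)+q(t)<r$, then by the choice of $F$ one of the two nodes has $p=0$, and so $p'(s)+p'(t)\le L-r$. If $q(s)+q(t)>r$, then one of them has $p=L$ and $q=r$, and so $p'(s)+p'(t)\ge L-r$. The numbers $q(s)+q(t)-r$ and $p'(s)+p'(t)-(L-r)$ therefore never have opposite signs. Their absolute values add up in \eqref{eq:dist}, and (B) holds.
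\end{proof}

By Lemma~\ref{lem:parity}, every minimal state on a theta graph is geodesic.

\paragraph{Excluding $G_1$ and $G_2$:} The preceding cases cover all blocks of a network without these minors.

\begin{lemma}\label{lem:structure}
A simple $2$-connected graph $G$ has neither $G_1$ nor $G_2$ as a minor if and only if it is outerplanar, a theta graph, or $K_4$.
\end{lemma}

\begin{proof}
Both $G_1$ and $G_2$ contain $K_{2,3}$, have a cycle space of dimension three, and have five nodes. So they are not minors of outerplanar graphs, theta graphs, or $K_4$.

For the converse, suppose first that $G\ne K_4$ contains a subdivision of $K_4$. If this subdivision has more than four nodes, it is a subdivision of $G_2$. Otherwise $G$ has a further node. By $2$-connectivity, it lies on a path that joins two nodes of the $K_4$ and avoids the other two. This again yields a subdivision of $G_2$.

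Now let $G$ be non-outerplanar and without a subdivision of $K_4$. By the characterization of Chartrand and Harary \cite{ch}, it contains a theta graph $T$. If $G\ne T$, there is a path $R$ that joins two nodes $v,w$ of $T$ and has no other node and no edge in $T$. Some branch contains both $v$ and $w$, since otherwise $T\cup R$ is a subdivision of $K_4$. Contract the edges of this branch that are not between $v$ and $w$. We obtain four internally disjoint $a$-$b$ paths. As $G$ is simple, at least three of them have an inner node. So $G_1$ is a minor of $G$.
\end{proof}

Let $G$ be any network without these two minors, and let $S$ be minimal. Merge each class of parallel edges. The state stays minimal, because smaller loads on the merged edges could be distributed within the old loads. All paths between two given nodes cross the same blocks, and enter and leave each of them at the same nodes. So $S$ induces a minimal state on every block. These states are geodesic: on single edges and outerplanar blocks all terminals lie on one face, on $K_4$ there is no room for a $K_5$ minor, and theta graphs were just treated. Combining the lengths of the blocks, and giving parallel edges equal length, shows that $S$ is geodesic.

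\paragraph{Runtime:} On these networks the argument is constructive. By (F1), (F2) and (F3), an even instance on one of the blocks is routable exactly if it is fractionally routable, wherever its pairs lie. This is decided by a linear program. To find a routing, take a pair $st$ and try each edge $sv$ of positive capacity: lower the capacity by one and replace $st$ by $vt$, deleting the pair if $v=t$. The instance stays even, and for some edge it stays routable. Repeating this produces walks, which we shorten to paths.

Given a state, we work block by block and reroute as long as some $I_e$ is routable. Each round lowers the total load, so there are at most $n|E|$ rounds. At the end no $I_e$ is routable. The state is then minimal, since a state with smaller loads and a spare unit on $e$ would route $I_e$. Finally, lengths $\lambda\ge1$ that make all its paths shortest are found by a linear program with one node potential per player.

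\begin{theorem}\label{th:pos}
Every minimal state is implementable, and hence the game is feasible, in each of the following cases:
\begin{enumerate}
\item[i)] $G$ has neither $G_1$ nor $G_2$ as a minor;
\item[ii)] $G+H$ has no $K_5$ minor;
\item[iii)] $H$ is a star (known, see \cite{fkk});
\item[iv)] $G$ is plane and all terminals lie on one face.
\end{enumerate}
In case i), for rational costs and any given state $S$, one can compute in polynomial time a state whose loads are at most those of $S$, together with tolls that implement it.
\end{theorem}

The algorithm makes no attempt to minimize the number of tolled edges.

\section{The Boundary of Feasibility}

Each case of Theorem~\ref{th:pos} is matched by a game from Theorem~\ref{th:gap}. For case i), these are the games on $G_1$ and $G_2$. For case ii), the game on $G_1$ has $G+H=K_5$. For case iii), a simple graph without isolated nodes that is not a star contains a triangle or two disjoint edges, and these are the demand graphs of the games on $G_1$ and $G_3$. For case iv), the drawing of $G_2$ in Fig.~\ref{fig} has faces bounded by $azbx$ and $azby$, and each terminal pair lies on one of them.

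\begin{theorem}\label{th:boundary}
Consider games on undirected networks with non-negative, non-decreasing costs. Let $\mathcal G$ be a minor-closed class of graphs, and let $H_0$ be a non-empty simple graph without isolated nodes.
\begin{enumerate}
\item[i)] All games with $G\in\mathcal G$ are feasible if and only if $G_1,G_2\notin\mathcal G$.
\item[ii)] All games with $G+H\in\mathcal G$ are feasible if and only if $K_5\notin\mathcal G$.
\item[iii)] All games whose demand graph is isomorphic to a subgraph of $H_0$ are feasible if and only if $H_0$ is a star.
\item[iv)] For $k\ge1$, all games on plane networks whose terminals lie on at most $k$ faces are feasible if and only if $k=1$.
\end{enumerate}
Whenever one of these classes contains an infeasible game, it contains games on one fixed network with arbitrarily large $n$ and $\rho=\Theta(n)$.
\end{theorem}

By Theorem~\ref{th:quartic}, the equivalence in i) remains true if all costs are required to be polynomials of degree at most four with non-negative coefficients.

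The lower bound also passes to every individual network that contains a subdivision of $G_1$ or $G_2$. Put each cost function of $\Gamma_M$ on one edge of the corresponding path, and cost $0$ on its other edges. Give all remaining edges the constant cost $M+1$. The optimum stays positive and at most $\beta$. An implementable state either uses one of the remaining edges, or gives an implementable state of $\Gamma_M$ after summing the tolls along each path. In both cases it costs at least $M+1$. Every $3$-connected graph contains a subdivision of $K_4$, so the proof of Lemma~\ref{lem:structure} yields the following.

\begin{corollary}
$K_4$ is the only simple $3$-connected network on which every game is feasible.
\end{corollary}

\section{Conclusion}

We have studied when the atomic minimum tollbooth problem has a solution. With individual terminals, series-parallel structure does not guarantee one. Tolls can fail on five nodes, the resulting loss can be linear in the number of players, and on series-parallel networks in general the failure is \np-hard to recognize. The largest minor-closed class that guarantees a solution consists of the networks whose blocks are, up to parallel edges, outerplanar graphs, theta graphs or $K_4$.

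Two questions remain open. First, we have not classified the individual networks that have $G_1$ as a minor but contain no subdivision of $G_1$ or $G_2$. Our counterexamples do not transfer to them directly, because an edge that is contracted in the minor may carry a toll. Second, our counterexamples use non-linear costs, and for affine costs the boundary may lie elsewhere.

\begin{thebibliography}{99}

\bibitem{basu} Basu, S., Lianeas, T., Nikolova, E.: New complexity results and algorithms for the minimum tollbooth problem. In: WINE, pp. 89--103 (2015). arXiv:1509.07260

\bibitem{beckmann} Beckmann, M., McGuire, C.B., Winsten, C.B.: Studies in the Economics of Transportation. Yale University Press (1956)

\bibitem{bodwin} Bodwin, G.: On the structure of unique shortest paths in graphs. In: SODA (2019)

\bibitem{ckk} Caragiannis, I., Kaklamanis, C., Kanellopoulos, P.: Taxes for linear atomic congestion games. In: ESA, pp. 184--195 (2006)

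\bibitem{ch} Chartrand, G., Harary, F.: Planar permutation graphs. Annales de l'Institut Henri Poincar\'e B \textbf{3}, 433--438 (1967)

\bibitem{cizma} Cizma, D., Linial, N.: Geodesic geometry on graphs. arXiv:2007.13782 (2020)

\bibitem{fleischer} Fleischer, L., Jain, K., Mahdian, M.: Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In: FOCS, pp. 277--285 (2004)

\bibitem{fkk} Fotakis, D., Karakostas, G., Kolliopoulos, S.G.: On the existence of optimal taxes for network congestion games with heterogeneous users. In: SAGT, pp. 162--173 (2010)

\bibitem{fs} Fotakis, D., Spirakis, P.G.: Cost-balancing tolls for atomic network congestion games. Internet Mathematics \textbf{5}(4), 343--363 (2008)

\bibitem{harks} Harks, T., Schwarz, J.: A unified framework for pricing in nonconvex resource allocation games. SIAM Journal on Optimization \textbf{33} (2023)

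\bibitem{hearn} Hearn, D.W., Ramana, M.V.: Solving congestion toll pricing models. In: Equilibrium and Advanced Transportation Modelling, pp. 109--124. Springer (1998)

\bibitem{karzanov} Karzanov, A.V.: Paths and metrics in a planar graph with three or more holes, II: Paths. Journal of Combinatorial Theory, Series B \textbf{60}, 19--35 (1994)

\bibitem{nickerl} Nickerl, J.: The minimum tollbooth problem in atomic network congestion games with unsplittable flows. arXiv:1906.09865 (2019)

\bibitem{nvz} Nishizeki, T., Vygen, J., Zhou, X.: The edge-disjoint paths problem is NP-complete for series-parallel graphs. Discrete Applied Mathematics \textbf{115}, 177--186 (2001)

\bibitem{okamura} Okamura, H.: Multicommodity flows in graphs. Discrete Applied Mathematics \textbf{6}, 55--62 (1983)

\bibitem{os} Okamura, H., Seymour, P.D.: Multicommodity flows in planar graphs. Journal of Combinatorial Theory, Series B \textbf{31}, 75--81 (1981)

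\bibitem{rosenthal} Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory \textbf{2}, 65--67 (1973)

\bibitem{schaefer} Schaefer, T.J.: The complexity of satisfiability problems. In: STOC, pp. 216--226 (1978)

\bibitem{schrijver} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\bibitem{seymour} Seymour, P.D.: Matroids and multicommodity flows. European Journal of Combinatorics \textbf{2}, 257--290 (1981)

\end{thebibliography}

\end{document}
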